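# The effective resolution of a multiresolution dataset in operator learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each training input of an operator is recorded on one of $M$ meshes, with $m_1\ge\dots\ge m_M$ points. How fine a single mesh is such a dataset worth? We answer this for Gaussian inputs and unlimited noiseless samples. For operators with $r$ Gaussian Sobolev derivatives and optimally placed meshes, the answer is
$$\min_{1\le i\le M}\,(m_1+\dots+m_i)\,m_{i+1}^{\,r-1},\qquad m_{M+1}=1,$$
up to logarithmic factors. A mixture of resolutions can therefore be polynomially better than each of its parts. For Lipschitz operators we find the minimax error up to constants for every list of sizes, and no such gain occurs. For meshes of equal size we also find the sharp Sobolev rate, which passes from algebraic to logarithmic decay in $M$. The lower bounds use an exactly orthonormal system of bounded overlap in fractional Sobolev spaces.

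**Keywords:** operator learning, multiresolution learning, discretization bias, minimax error, Gaussian measures

## 1 Introduction

Operator learning approximates a map between function spaces from examples, each of which is stored on a finite mesh. A discretization-independent model allows the mesh to change from one example to the next. Hauck and Zhang (2025) build such a model and describe its training set by the number $M$ of distinct discretizations, their resolutions and their proportions. In their Burgers experiment, the model is more accurate on grids that overlap the training grids. This *performance gap* falls from about 5.8 to 3.5 to 2.2 percentage points as $M$ goes from 1 to 3.

Their experiments suggest a question about the data themselves. Meshes used for different samples cannot simply be merged, since no input is ever seen on their union. How much, then, does a collection of meshes reveal about a nonlinear operator?

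We study the *error floor*, the minimax error on fully resolved test inputs that remains after unlimited training. The input covariance has eigenvalues of order $j^{-2a}$, with $a>1/2$. Logarithms have base 2, and
$$\kappa(m,M)=\min\{m,\log 2M\},\qquad \mathcal N_r=\min_{1\le i\le M}(m_1+\dots+m_i)\,m_{i+1}^{r-1},$$
with $m_{M+1}=1$. We prove four results.

- For operators of smoothness $r$, the best floor is $\mathcal N_r^{-a}$ up to logarithmic factors (Theorem 9). One mesh of $m$ points gives $m^{-a}$, so we call $\mathcal N_r$ the *effective resolution*.
- For $M$ meshes of $m$ points, that floor has the exact order $(Mm)^{-a}+m^{-ra}\kappa(m,M)^{-r/2}$ (Theorem 11).
- For Lipschitz operators, the best floor has the exact order $\min_i m_i^{1/2-a}\kappa(m_i,i)^{-1/2}$ (Theorem 12).
- The gains depend on mesh geometry. For smooth operators, uniform grids through a common point give no gain in order, however many resolutions are used (Proposition 13).

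Section 2 sets up the problem and reviews earlier work. Section 3 proves the theorems, Section 4 treats uniform meshes and Burgers' equation, and Section 5 discusses limitations. Appendix A constructs the orthonormal system.

## 2 Multiresolution operator learning

### 2.1 The error floor

Let $\mathcal U=L^2(\mathbb T^d)$, and let $\mathcal V$ be an infinite-dimensional separable Hilbert space. Inputs have the known law
$$\mu=N(0,A^{-1}),\qquad A=\sigma^{-2}(\tau^2-\Delta)^s,\qquad a=s/d>1/2,$$
where $\sigma,\tau>0$. They are almost surely continuous. The Burgers and Navier–Stokes inputs of Hauck and Zhang have $(d,s)=(1,1)$ and $(2,5/4)$. We write $\mathcal H$ for $H^s(\mathbb T^d)$ with the Cameron–Martin inner product $\langle f,g\rangle_{\mathcal H}=\langle Af,g\rangle$. Constants in $\lesssim$ and $\asymp$ depend only on $d,s,\sigma,\tau,r$.

**Definition 1 (Operator classes).** The class $\mathcal L$ consists of the 1-Lipschitz maps $G:\mathcal U\to\mathcal V$ with $\sup_u\|G(u)\|\le1$. For an integer $r\ge1$, the class $\mathcal W^r$ consists of the $r$ times continuously Fréchet differentiable maps with
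$$\sum_{q=0}^r\mathbb E_{u\sim\mu}\|D^qG(u)\|_{\rm HS}^2\le1,$$
where HS denotes the Hilbert–Schmidt norm of a multilinear map on $\mathcal U$.

**Definition 2 (Error floor).** A *mesh* is a finite subset of $\mathbb T^d$. Given a family $\mathcal X$ of meshes, a learner chooses $N$ and $X^{(1)},\dots,X^{(N)}\in\mathcal X$. It observes
$$\big(u^{(i)}|_{X^{(i)}},\,G(u^{(i)})\big),\qquad i=1,\dots,N,$$
for independent $u^{(i)}\sim\mu$, and returns $\widehat G\in L^2_\mu(\mathcal U;\mathcal V)$. The *error floor* of a class $\mathcal F$ is
$$\mathscr E(\mathcal F,\mathcal X)=\inf_{\text{learners}}\ \sup_{G\in\mathcal F}\mathbb E\|\widehat G-G\|_{L^2_\mu}.$$
For a list $\mathbf m=(m_1\ge\dots\ge m_M)$ of positive integers, $\mathscr E(\mathcal F,\mathbf m)$ is the infimum of this quantity over families $\{X_1,\dots,X_M\}$ with $|X_i|\le m_i$.

Outputs are observed exactly, which isolates the effect of the input meshes. Our lower bounds therefore also hold for discretized or noisy outputs, and they apply to every architecture.

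### 2.2 Brief review of existing results

Related work falls into three groups.

The first concerns a fixed discretization. Lanthaler et al. (2022) estimate the encoding error of a fixed set of sensors, and Shi et al. (2026) give lower bounds for fixed encoders. Sakarvadia et al. (2026) document failures of zero-shot super-resolution. Subedi and Tewari (2026) prove an impossibility theorem and Hölder-type guarantees for it, chiefly for output grids.

The second concerns finitely many fully resolved inputs. Adcock, Griebel and Maier (2024, 2026) develop Hermite approximation of Lipschitz and Gaussian Sobolev operators. Adcock, Maier and Parhi (2025) prove minimax bounds, and Liu (2026) finds the sharp Lipschitz rate for algebraic eigenvalue decay. Two devices used below appear in Liu's paper: Hermite truncation with slowly growing weights, and tensor products of circle-valued maps.

The third concerns partially observed inputs. Pooling sparse observations across curves is standard in functional linear regression (Yao et al., 2005), where Yan and Yao (2026) obtain minimax rates. For Boolean inputs, estimating Fourier coefficients from partial views and using parities as obstructions are familiar from learning with restricted focus of attention (Ben-David and Dichterman, 1998).

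To our knowledge, no earlier work determines how the error for nonlinear operators depends on the number and sizes of the meshes. One difficulty is that exact outputs reveal whole conditional distributions. A lower bound must match these distributions exactly, although the input field need not be Markov.

## 3 Effective resolution

### 3.1 Recovery by an encode-approximate-reconstruct model

For $\ell\ge0$, let $Y_\ell=2^{-\ell}\mathbb Z^d/\mathbb Z^d$ and $n_\ell=|Y_\ell|=2^{d\ell}$. Let $V_\ell\subset\mathcal H$ be the span of the representers of evaluation at points of $Y_\ell$, and put $V_{-1}=\{0\}$. Choose an orthonormal basis $(e_j)$ of $\mathcal H$ in which each $e_j$ belongs to some $V_\ell\ominus V_{\ell-1}$. We call this $\ell$ the *level* of $e_j$.

Then $u=\sum_j\zeta_je_j$ with independent standard normal $\zeta_j$. A coordinate $\zeta_j$ of level $\ell$ is a linear function of $u|_{Y_\ell}$. Expand $G=\sum_\alpha G_\alpha H_\alpha(\zeta)$ in orthonormal Hermite polynomials.

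The *list* of $\alpha$ is the nonincreasing sequence containing the level of each $e_j$ with multiplicity $\alpha_j$. Let $\#_\alpha(\ell_1,\dots,\ell_q)$ count the ordered $q$-tuples of distinct positions in this list that carry the levels $\ell_1,\dots,\ell_q$.

**Lemma 3.** For $G\in\mathcal L$ or $G\in\mathcal W^r$,
$$\sum_\alpha\#_\alpha(\ell)\|G_\alpha\|^2\lesssim n_\ell^{1-2a}.\tag{1}$$
For $G\in\mathcal W^r$ and $1\le q\le r$,
$$\sum_\alpha\#_\alpha(\ell_1,\dots,\ell_q)\|G_\alpha\|^2\lesssim(n_{\ell_1}\cdots n_{\ell_q})^{-2a}.\tag{2}$$

*Proof.* Suppose that $f\in\mathcal H$ vanishes on the grid of spacing $1/R$. Its Fourier coefficients sum to zero over each residue class modulo $R$. In each class, the frequencies outside $(-R/2,R/2]^d$ satisfy $\sum|\omega|^{-2s}\lesssim R^{-2s}$. Cauchy–Schwarz controls the one remaining coefficient, and we get $\|f\|_{L^2}\lesssim R^{-s}\|f\|_{\mathcal H}$. Hence the embedding of $V_\ell\ominus V_{\ell-1}$ into $L^2$ has norm $\lesssim n_\ell^{-a}$. This space has dimension at most $n_\ell$.

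By Gaussian integration by parts, the left side of (2) equals $\sum\mathbb E\|\partial_{e_{j_1}}\cdots\partial_{e_{j_q}}G\|^2$, summed over basis vectors of levels $\ell_1,\dots,\ell_q$. The ideal property of the Hilbert–Schmidt norm gives (2), and hence (1) for $\mathcal W^r$. For $G\in\mathcal L$, the identity with $q=1$ still holds, since $G$ is Lipschitz along lines. Now $\|\partial_{e_j}G\|\le\|e_j\|_{L^2}$ gives (1). ∎

We say that $\mathcal X$ *covers* an index with list $(\ell_1,\dots,\ell_p)$ if, for every choice of points $x_t\in Y_{\ell_t}$, some mesh of $\mathcal X$ contains all of $x_1,\dots,x_p$.

**Lemma 4.** For $\mathcal F=\mathcal L$ or $\mathcal W^r$,
$$\mathscr E(\mathcal F,\mathcal X)^2\le\sup_{G\in\mathcal F}\sum_{\alpha\text{ not covered}}\|G_\alpha\|^2.$$

*Proof.* If $\alpha$ is covered, then $H_\alpha$ is a finite linear combination of monomials $P$ in point values of $u$, each computable on one mesh. Estimate $\mathbb E[GP]$ by an average of $N$ samples on that mesh. Hölder's inequality bounds $\mathbb E\|GP\|^{3/2}$ uniformly over $\mathcal F$. Splitting at $\|GP\|=N^{2/3}$ shows that the expected error of the average is $O(N^{-1/3})$, uniformly over $\mathcal F$.

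Thus any finite set of covered coefficients can be estimated to arbitrary accuracy. Only finitely many indices have length at most $J$ and all levels at most $J$. By (1), the other indices carry squared norm
$$\lesssim J^{-1}\sum_\ell n_\ell^{1-2a}+\sum_{\ell>J}n_\ell^{1-2a},$$
which tends to zero as $J\to\infty$. ∎

This estimator has a linear encoder, a polynomial approximator and a linear reconstructor. For one grid, Lemmas 3 and 4 give
$$\mathscr E(\mathcal W^r,\{Y_b\})\lesssim n_b^{-a},\qquad \mathscr E(\mathcal L,\{Y_b\})\lesssim n_b^{1/2-a}.\tag{3}$$

**Lemma 5.** Let $m\ge3$, and let $b$ be maximal with $3n_b\le m$. Put $w(\alpha)=\sum_t(\ell_t-b)_+$, summed over the list of $\alpha$. There is a family of at most $M$ meshes, each of at most $m$ points, that covers every $\alpha$ with $w(\alpha)\le K$. Here $K\ge0$ is an integer with $K+1\asymp\kappa(m,M)$.

*Proof.* Take the largest $K\le n_b$ with $(2^{d+1}e)^K\le M$. If $K=0$, use $Y_b$ alone.

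Otherwise, for each $t\ge1$, partition $Y_{b+t}$ into $K2^{dt}$ cells of at most $2n_b/K$ points, and give these cells weight $t$. Form one mesh from each set of cells of total weight at most $K$, together with $Y_b$. Each mesh has at most $3n_b$ points, and the family has the required covering property. With $x=2^{-d-1}$, the number of meshes is at most
$$x^{-K}\prod_{t\ge1}(1+x^t)^{K2^{dt}}\le x^{-K}e^{K\sum_{t\ge1}2^{-t}}=(2^{d+1}e)^K.\qquad∎$$

### 3.2 Indistinguishable operators

Both of our classes are symmetric. Suppose that $G\in\mathcal F$, and that $(u|_X,G(u))$ and $(u|_X,-G(u))$ have the same law for every $X\in\mathcal X$. Then $\widehat G$ has the same law under $G$ and $-G$, and the triangle inequality gives
$$\mathscr E(\mathcal F,\mathcal X)\ge\|G\|_{L^2_\mu}.\tag{4}$$
We build such operators from the following system, which is constructed in Appendix A.

**Lemma 6.** There is an integer $T\ge2$ such that, for every $J$, there are smooth functions $h_p$ arranged in *layers* $\ell=1,\dots,J$, with $N_\ell=T^{d\ell}$ functions in layer $\ell$, that satisfy the following.

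(a) The $h_p$ are orthonormal in $\mathcal H$.

(b) At any point, at most two functions of a given layer are nonzero.

(c) If $\ell(p)$ is the layer of $p$, then $\sum_pN_{\ell(p)}^{-2a}\langle f,Ah_p\rangle^2\lesssim\|f\|_{L^2}^2$ for all $f\in L^2$.

Neither $T$ nor the constant in (c) depends on $J$.

We always take $J$ large enough. By (a), the variables $\xi_p=\langle u,Ah_p\rangle$ are independent standard normals. Say that a mesh $X$ *misses* $p$ if $h_p$ vanishes on $X$. Since $\operatorname{Cov}(\xi_p,u(x))=h_p(x)$, the variables missed by $X$ are jointly independent of $u|_X$ and the remaining $\xi_p$.

**Lemma 7.** Consider at most $M$ meshes, each of at most $N_\ell/4$ points, and let $k=\min\{N_\ell,\lceil\log2M\rceil\}$. Layer $\ell$ contains at least $N_\ell/(4k)$ disjoint blocks of $k$ indices such that every mesh misses an index in every block.

*Proof.* By (b), each mesh misses at least half of the layer. This settles the case $k=N_\ell$. Otherwise, choose $\lfloor N_\ell/k\rfloor$ disjoint blocks uniformly at random. A given block fails for some mesh with probability at most $M2^{-k}\le1/2$. So for some choice at least half of the blocks succeed. ∎

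**Lemma 8.** If every mesh of $\mathcal X$ misses an element of $S$, then
$$\mathscr E(\mathcal W^r,\mathcal X)^{-2}\lesssim\sum_{q=0}^r\ \sum_{\substack{p_1,\dots,p_q\in S\\ \text{distinct}}}\ \prod_{t=1}^qN_{\ell(p_t)}^{2a}.$$

*Proof.* Let $F=\prod_{p\in S}\xi_p$, so that $\|F\|_{L^2_\mu}=1$. Its conditional law given any $u|_X$ is symmetric. Also,
$$D^qF=\sum_{p_1,\dots,p_q\text{ distinct}}\Big(\prod_{p\in S\setminus\{p_1,\dots,p_q\}}\xi_p\Big)Ah_{p_1}\otimes\dots\otimes Ah_{p_q}.$$
By (c) and duality, the map sending the $p$th unit vector to $N_{\ell(p)}^{-a}Ah_p$ is bounded from $\ell^2$ to $L^2$. So are its tensor powers. Thus $\mathbb E\|D^qF\|_{\rm HS}^2$ is at most a constant times the $q$th term in the statement. Multiply $F$ by a unit vector of $\mathcal V$, rescale it into $\mathcal W^r$, and apply (4). ∎

### 3.3 Approximation theory

**Theorem 9.** For every $r\ge1$ and every list $\mathbf m$,
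$$\mathcal N_r^{-a}(\log2M)^{-r/2}\lesssim\mathscr E(\mathcal W^r,\mathbf m)\lesssim\mathcal N_r^{-a}(\log2m_1)^{2ra}.$$

*Proof.* **Step 1 (Lower bound).** Fix the meshes, let $i$ attain the minimum defining $\mathcal N_r$, and put $\Sigma=m_1+\dots+m_i$. By Lemma 6(b), the first layer with $N_\ell\ge4\Sigma$ contains an index $p^*$ missed by all of $X_1,\dots,X_i$.

If $i<M$, apply Lemma 7 to the other meshes, in the first layer with $N_\ell\ge4m_{i+1}$. This gives a block $B$ with $|B|\lesssim\log2M$. If $i=M$, let $B$ be empty.

Apply Lemma 8 with $S=B\cup\{p^*\}$. There are $\lesssim(\log2M)^r$ tuples. Each contains $p^*$ at most once, and $m_{i+1}\le\Sigma$, so each contributes $\lesssim(\Sigma m_{i+1}^{r-1})^{2a}=\mathcal N_r^{2a}$.

**Step 2 (Meshes).** For $r=1$ we have $\mathcal N_1=m_1$, and (3) suffices. Let $r\ge2$, and note that $\mathcal N_r\le m_1^r$. Put
$$L=2r^2\log2m_1,\qquad P=\mathcal N_r/L^{r+1},\qquad\tilde m_i=m_i/L.$$
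If $P<1$, the zero estimator satisfies the bound. Assume that $P\ge1$.

For each $i$ with $\tilde m_i\ge1$ and each $\ell$ with $n_\ell\le\mathcal N_r$, draw $r-1$ uniformly random subsets of $Y_\ell$ of size $\min\{n_\ell,\lceil\tilde m_i\rceil\}$. All draws are independent. Let $X_i$ be the union of the subsets drawn for $i$. Then
$$|X_i|\le2(r-1)(1+\log\mathcal N_r)\,\tilde m_i\le m_i.$$
The remaining meshes are not used.

**Step 3 (Covering).** Fix levels $\ell_1\ge\dots\ge\ell_r$ with $n_{\ell_1}\cdots n_{\ell_r}\le P$, and points $x_j\in Y_{\ell_j}$ for $j<r$. Put $t=n_{\ell_r}$, and let $I$ be the number of indices $i$ with $\tilde m_i\ge t$. Since $t^r\le P\le\tilde m_1^r$, we have $I\ge1$. Also $m_{I+1}\le Lt$, including when $I=M$.

For $i\le I$, the mesh $X_i$ contains $Y_{\ell_r}$. It contains $x_1,\dots,x_{r-1}$ with probability at least
$$\prod_{j<r}\min\{1,\tilde m_i/n_{\ell_j}\}\ge\min\{1,\tilde m_it^{r-1}/P\}.$$
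To check this inequality when some factor is below one, keep that factor and bound each other factor from below by $t/n_{\ell_j}$. By the definition of $\mathcal N_r$,
$$\sum_{i\le I}\frac{\tilde m_it^{r-1}}P\ge\frac{(m_1+\dots+m_I)\,m_{I+1}^{r-1}}{L^rP}\ge L.$$
So the probability that no mesh contains $Y_{\ell_r}\cup\{x_1,\dots,x_{r-1}\}$ is at most $e^{-L}$.

The number of choices of levels and points is at most $(1+\log\mathcal N_r)^r\mathcal N_r\le(2m_1)^{r(r+1)}<e^L$. Hence some realization of the meshes succeeds for all of them.

**Step 4 (Error).** Pad each list with zeros to length at least $r$. Since the grids are nested, Step 3 covers every index whose $r$ largest levels satisfy $\prod_jn_{\ell_j}\le P$. Lemma 4 and (2) give
$$\mathscr E^2\lesssim\sum_{q=1}^r\ \sum_{n_{\ell_1}\cdots n_{\ell_q}>P}(n_{\ell_1}\cdots n_{\ell_q})^{-2a}\lesssim L^{r-1}P^{-2a}\le L^{4ra}\mathcal N_r^{-2a}.$$
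The last inequality uses $2a>1$. ∎

**Remark 10.** Take $r=2$. One mesh of $m^2$ points has effective resolution $m^2$. So does a family of $m^2$ meshes of $m$ points. Together they have effective resolution $m^3$. Coarse data can thus improve the order of the error even when unlimited data on a much finer mesh are available.

The next theorem removes the logarithmic gap for equal sizes. It also shows that the factor $(\log2M)^{-r/2}$ in Theorem 9 cannot be improved in general.

**Theorem 11.** If $m_1=\dots=m_M=m$, then
$$\mathscr E(\mathcal W^r,\mathbf m)\asymp(Mm)^{-a}+m^{-ra}\kappa(m,M)^{-r/2}.$$

*Proof.* Write $\kappa=\kappa(m,M)$.

**Step 1 (Lower bound).** The first layer with $N_\ell\ge4Mm$ contains an index missed by all meshes. The first layer with $N_\ell\ge4m$ contains a block from Lemma 7, of size $\asymp\kappa$. Applying Lemma 8 to the single index and to the block gives the two terms.

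**Step 2 (High-order interactions).** If $m$ or $M$ is bounded by a constant, the upper bound follows from (3). Assume that both are large. Take $b$ as in Lemma 5, and call a list entry *fine* if it exceeds $b$. Apply that lemma with $\lfloor M/r\rfloor$ meshes. This covers all indices without fine entries.

If $\alpha$ has at least $r$ fine entries, then
$$w(\alpha)^r\le r^r\sum_{t_1,\dots,t_r\ge1}(t_1\cdots t_r)^r\,\#_\alpha(b+t_1,\dots,b+t_r).$$
To see this, expand $w(\alpha)^r$ and enlarge the positions occurring in each term to a set of $r$ distinct fine positions. Each such set arises at most $r^r$ times.

An uncovered index has $w(\alpha)\gtrsim\kappa$. By (2), the uncovered indices with at least $r$ fine entries therefore carry squared norm
$$\lesssim\kappa^{-r}\Big(\sum_{t\ge1}t^rn_{b+t}^{-2a}\Big)^r\lesssim\kappa^{-r}m^{-2ra}.$$

**Step 3 (Low-order interactions).** Let $M'=\min\{M,m^{2r}\}$, and fix $1\le q<r$. Partition each $Y_{b+t}$ into $r2^{dt}$ cells of at most $2n_b/r$ points. Whenever $t_1+\dots+t_q\le K_q$, form all meshes consisting of $Y_b$ and one cell from each $Y_{b+t_j}$. There are at most $C(1+K_q)^{q-1}2^{dK_q}$ such meshes.

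Choose $K_q$ maximal such that this bound is at most $M'/r$. Then $K_q\lesssim\log m$ and $2^{dK_q}\gtrsim M'/(\log m)^{q-1}$. By (2), the uncovered indices with exactly $q$ fine entries carry squared norm
$$\lesssim m^{-2aq}(1+K_q)^{q-1}2^{-2adK_q}\lesssim(M'm)^{-2a}\Big(\frac{(\log m)^{1+2a}}{m^{2a}}\Big)^{q-1}\lesssim(M'm)^{-2a}.$$
If $M'<M$, this is $\lesssim m^{-4ra}\le\kappa^{-r}m^{-2ra}$. We have used at most $M$ meshes in total, and Lemma 4 completes the proof. ∎

Thus well-placed meshes are as good as one mesh with $Mm$ points until $M$ is about $m^{r-1}$, up to logarithms. Beyond that point the gain is logarithmic in $M$.

**Theorem 12.** For every list $\mathbf m$,
$$\mathscr E(\mathcal L,\mathbf m)\asymp\eta:=\min_{1\le i\le M}\frac{m_i^{1/2-a}}{\sqrt{\kappa(m_i,i)}}.$$

*Proof.* **Step 1 (Upper bound).** Let $i$ attain the minimum. If $m_i<3$, use the zero estimator. Otherwise, choose the first $i$ meshes by Lemma 5 with $m=m_i$. By Lemma 4 and (1),
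$$\mathscr E^2\le\sup_{G\in\mathcal L}\frac1{K+1}\sum_\alpha w(\alpha)\|G_\alpha\|^2\lesssim\frac1{K+1}\sum_{t\ge1}t\,n_{b+t}^{1-2a}\lesssim\eta^2.$$

**Step 2 (One resolution).** Fix arbitrary admissible meshes. Assign $X_i$ to the first layer with $N_\ell\ge4m_i$. For each layer that receives a mesh, let $i_\ell$ be the largest index assigned to it. That layer receives at most $i_\ell$ meshes, and $N_\ell\asymp m_{i_\ell}$. Lemma 7 gives a family $\mathcal B_\ell$ of disjoint blocks with
$$|\mathcal B_\ell|\gtrsim N_\ell/\kappa(m_{i_\ell},i_\ell)\gtrsim\eta^2N_\ell^{2a}.\tag{5}$$

Let $\Phi$ be the standard normal distribution function, and put $z(t)=(\cos2\pi\Phi(t),\sin2\pi\Phi(t))$. The map $z$ is Lipschitz, and $z(\xi_p)$ is uniform on the circle. Define the unit vector
$$g_\ell(u)=|\mathcal B_\ell|^{-1/2}\bigoplus_{B\in\mathcal B_\ell}\ \bigotimes_{p\in B}z(\xi_p).$$

**Step 3 (All resolutions).** Put $G=c\eta\bigotimes_\ell g_\ell$, and embed its finite-dimensional target isometrically in $\mathcal V$. For unit vectors,
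$$\|f\otimes g-f'\otimes g'\|^2\le\|f-f'\|^2+\|g-g'\|^2,$$
because $(1-\langle f,f'\rangle)(1-\langle g,g'\rangle)\ge0$. Applying this repeatedly, and then using (5) and Lemma 6(c), we obtain
$$\|G(u)-G(u')\|^2\lesssim c^2\eta^2\sum_\ell\frac1{|\mathcal B_\ell|}\sum_{\ell(p)=\ell}\langle u-u',Ah_p\rangle^2\lesssim c^2\|u-u'\|_{L^2}^2.$$
Since $\eta\le1$, we have $G\in\mathcal L$ for a small constant $c$.

Let $X$ be assigned to layer $\ell$, and select an index missed by $X$ in each block of $\mathcal B_\ell$. Reversing the signs of the selected vectors $z(\xi_p)$ preserves their joint law with $u|_X$ and all the other variables. It changes $G$ to $-G$. Now (4) gives $\mathscr E\ge c\eta$. ∎

For Lipschitz operators, a mixture is therefore no better in order than the best family of equally sized meshes that fits within its budget. The gain in Remark 10 requires more smoothness.

## 4 Examples

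### 4.1 Uniform and quasi-uniform meshes

Call a mesh *$\delta$-separated* if its points are at mutual distance at least $\delta$, where $0<\delta\le1$. Quasi-uniform meshes of at most $m$ points are $\delta$-separated with $\delta\asymp m^{-1/d}$.

**Proposition 13.**

(i) If $\mathcal X$ consists of grids $R^{-1}\mathbb Z^d/\mathbb Z^d$ with $R^d\le m$, then $\mathscr E(\mathcal W^r,\mathcal X)\gtrsim m^{-a}$ for every $r$.

(ii) If $\mathcal X$ is any family of $\delta$-separated meshes, possibly infinite, then $\mathscr E(\mathcal W^r,\mathcal X)\gtrsim\delta^{s\min\{r,2\}}$. If $s$ is an integer, then also $\mathscr E(\mathcal L,\mathcal X)\gtrsim\delta^{s-d/2}$.

*Proof.* Fix three smooth bumps with disjoint supports in a ball of diameter less than $1/2$, and dilate them by $\delta$. On their span, $\|f\|_{H^t}\asymp\delta^{-t}\|f\|_{L^2}$ for each $t\ge0$, by scaling for integer $t$ and interpolation otherwise.

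Let $h$ be the first bump, and let $h'$ be a nonzero combination of the other two that is $\mathcal H$-orthogonal to $h$. Normalize both in $\mathcal H$. Then $\|Ah\|_{L^2}+\|Ah'\|_{L^2}\lesssim\delta^{-s}$. Put $\xi=\langle u,Ah\rangle$ and $\xi'=\langle u,Ah'\rangle$, and fix a unit vector $v\in\mathcal V$.

For (i), take $\delta=m^{-1/d}$ and place the ball in $(0,\delta)^d$, which no grid meets. Apply (4) to $c\delta^s\xi v$.

For (ii), every mesh misses $h$ or $h'$. Apply (4) to $c\delta^{s\min\{r,2\}}\xi\xi'v$.

If $s$ is an integer, then $A$ is local. Take $\asymp\delta^{-d}$ disjoint translates of the ball. The translated functions are orthonormal, and their images under $A$ stay in the respective balls. The operator $c\delta^s\bigoplus z(\xi)\otimes z(\xi')$, summed over the translates, therefore lies in $\mathcal L$ and has norm $\asymp\delta^{s-d/2}$. Each summand has a missed factor, so (4) applies. ∎

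By (3), part (i) and the Lipschitz bound in (ii) match the order attained by a single grid. For $r\ge3$, part (ii) shows that quasi-uniform meshes of $m$ points cannot reach the effective resolution $m^r$. Some meshes must contain closely spaced points.

### 4.2 Viscous Burgers' equation

Let $d=s=1$ and $\mathcal V=L^2(\mathbb T)$. Let $G^\dagger$ map the initial value of $v_t+\frac12(v^2)_x=\nu v_{xx}$ to the solution at time 1, where $\nu>0$.

**Proposition 14.** For every $r$, a positive multiple of $G^\dagger$ belongs to $\mathcal W^r$.

*Proof.* Write $\int_0^yu=\langle u,\chi_y\rangle$ for $y\in\mathbb R$, where $\|\chi_y\|_{L^2(\mathbb T)}\le1+|y|$. The formula of Hopf (1950) is
$$G^\dagger(u)(x)=\int_{\mathbb R}(x-y)\,dP_{x,u}(y),\qquad dP_{x,u}\propto\exp\Big(-\frac{(x-y)^2}{4\nu}-\frac{\langle u,\chi_y\rangle}{2\nu}\Big)dy,$$
where $P_{x,u}$ is a probability measure and $x\in[0,1]$.

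Let $\bar u$ be the mean of $u$. Then $|\langle u,\chi_y\rangle-\bar uy|\le\|u\|_{L^2}$, so $P_{x,u}$ has density at most $e^{\|u\|/\nu}$ with respect to $N(x-\bar u,2\nu)$. This justifies differentiation under the integral.

The derivative $D^qG^\dagger(u)(x)$ is the joint cumulant, under $P_{x,u}$, of $x-y$ and $q$ copies of $-\chi_y/(2\nu)$. By Hölder's inequality, its Hilbert–Schmidt norm is at most
$$C\int(1+|y|)^{q+1}\,dP_{x,u}\le C'e^{C'\|u\|},$$
with constants depending on $q$ and $\nu$. This is square integrable under $\mu$ by Fernique's theorem. ∎

Consequently, $m^{r-1}$ suitable meshes of $m$ points allow the Burgers operator to be recovered with error $O(m^{-r})$, for any fixed $r$. The constant depends on $\nu$, and our bound on it is very large when $\nu$ is small.

## 5 Conclusion and discussion

The value of mixing resolutions depends on the smoothness of the operator. For Lipschitz operators, one well-chosen mesh size suffices, and using $M$ meshes gains a factor of at most $\sqrt{\log2M}$. For smoother operators, the sizes of the fine meshes add, and the coarse meshes multiply this total, as expressed by $\mathcal N_r$.

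The results assume a known input law and unlimited samples, and the upper bounds assume fully observed outputs. We do not claim that minimizing the numerical empirical risk attains the floor. Nor do the results describe the finite-sample improvements that Hauck and Zhang observe on uniform grids. Two gaps remain: the logarithmic factors in Theorem 9 for unequal sizes, and the Lipschitz part of Proposition 13 for noninteger $s$.

## Appendix A. Proof of Lemma 6

For noninteger $s$, functions with disjoint supports are generally not orthogonal in $\mathcal H$. We give each pair of bumps one additional shared bump, whose coefficients cancel the inner product of that pair.

For open balls $p,p'$ with centers $x,x'$ and radii $\rho,\rho'$, put
$$\Theta(p,p')=\frac{(\rho+\rho'+|x-x'|)^2}{\rho\rho'}\ge4.$$
This quantity is invariant under similarities. It satisfies $\Theta(p,p'')\le\Theta(p,p')\Theta(p',p'')$, by the triangle inequality and the bound $y+y'-\rho'\le yy'/\rho'$ for $y,y'\ge\rho'$.

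Set $\gamma=(6d+7)s+d+2$, and fix an even integer $Q\ge6\gamma+3$. All constants before the choice of $T$ in Step 4 are independent of $T$ and $J$.

**Step 1 (Almost orthogonal bumps).** We need an estimate of the kind used by Frazier and Jawerth (1990). Fix a nonzero $\phi\in C_c^\infty(B(0,1))$. For a ball $\pi=B(x,\rho)\subset B(0,1/4)$, put
$$\phi_\pi=\rho^{-d/2}\phi((\cdot-x)/\rho),\qquad f_\pi=\rho^Q\Delta^{Q/2}\phi_\pi,\qquad\psi_\pi=f_\pi/\|f_\pi\|_{\mathcal H}.$$
Scaling and interpolation give $\|f_\pi\|_{H^t}\lesssim\rho^{-t}$ for $t\ge-Q$, and the reverse bound for $t\ge0$. We claim that
$$|\langle\psi_\pi,\psi_{\pi'}\rangle_{\mathcal H}|+(\rho\rho')^s|\langle A\psi_\pi,A\psi_{\pi'}\rangle|\lesssim\Theta(\pi,\pi')^{-Q}.\tag{6}$$
It suffices to bound $(\rho\rho')^t|\langle(\tau^2-\Delta)^tf_\pi,f_{\pi'}\rangle|$ for $t\in\{s,2s\}$, assuming $\rho\le\rho'$.

If $|x-x'|\le2(\rho+\rho')$, pair $H^{t-Q}$ with $H^{t+Q}$. This gives the bound $(\rho/\rho')^Q\asymp\Theta^{-Q}$.

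Otherwise, use the fact that a smooth symbol of order $n>0$ has kernel $O(|y|^{-d-n})$ away from the origin (Stein, 1993, Chapter VI, §4). Periodization preserves this bound. Applied to $(\tau^2-\Delta)^t\Delta^Q$, it gives
$$(\rho\rho')^{t+Q+d/2}|x-x'|^{-d-2t-2Q}\lesssim\Theta^{-Q}.$$
This proves (6).

**Step 2 (Indices).** Let $T>16$. The indices of layer $\ell$ are the balls $p$ of radius $\rho_p=T^{-\ell-1}$ with centers in $T^{-\ell}\{0,\dots,T^\ell-1\}^d$. With $D=\sqrt d+1$, they lie in $B(0,D)$ and satisfy $\Theta(p,p')\le D^2/(\rho_p\rho_{p'})$. Distinct indices satisfy $\Theta(p,p')\ge T$. Moreover,
$$\sum_{p'}\Theta(p,p')^{-d-1}\lesssim1.\tag{7}$$
Indeed, the centers in a layer of radius $\rho'$ are $\rho'$-separated. That layer therefore contributes
$$\lesssim\Big(\frac{\rho_p\rho'}{(\rho_p+\rho')^2}\Big)^{d+1}\Big(\frac{\rho_p+\rho'}{\rho'}\Big)^d\lesssim\min\{\rho_p/\rho',\rho'/\rho_p\},$$
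and these contributions sum geometrically. In particular, at most $Ct^{d+1}$ indices $p'$ satisfy $\Theta(p,p')\le t$.

**Step 3 (Placing the shared bumps).** An *edge* is a set $e=\{p,p'\}$ of indices, and it is a *loop* if $p=p'$. Put $\Theta_e=\Theta(p,p')$. Choose an endpoint $p_e$ of smallest radius, and call that radius $\rho_e$.

Give every loop color 0. Process the other edges in nondecreasing order of $\Theta_e$. Give $e$ the least positive color $c(e)$ not used by an earlier edge $e'$ with $\Theta(p_e,p_{e'})\le\Theta_e^2$. By the count in Step 2,
$$1+c(e)\lesssim\Theta_e^{3(d+1)}.\tag{8}$$
Distinct edges of the same color, including loops, satisfy
$$\Theta(p_e,p_{e'})>\max\{\Theta_e,\Theta_{e'}\}^2.\tag{9}$$

Let $\lambda_c=\lambda_0(1+c)^{-2}$, with $\lambda_0$ small enough that disjoint balls $B(y_c,2D\lambda_c)$, $c\ge0$, fit in $B(0,1/4)$. Assign to $e$ the ball $\pi(e)=y_{c(e)}+\lambda_{c(e)}p_e$. We claim that, for $e\ne e'$, $p\in e$ and $p'\in e'$,
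$$\Theta_e\,\Theta_{e'}\,\Theta(p,p')\le\theta^3,\qquad\theta:=\Theta(\pi(e),\pi(e')).\tag{10}$$

If the colors agree, then $\theta=\Theta(p_e,p_{e'})\ge\Theta_e\Theta_{e'}$ by (9). Also $\Theta(p,p')\le\Theta_e\theta\,\Theta_{e'}\le\theta^2$.

If the colors differ, the centers of the two balls are at distance at least $D(\lambda_{c(e)}+\lambda_{c(e')})$, so $\theta\ge D^2/(\rho_e\rho_{e'})$. Hence $\Theta(p,p')\le\theta$ and $\Theta_e\Theta_{e'}\le\theta^2$. This proves (10).

**Step 4 (Exact orthogonality).** Define
$$h_p=\sum_{e\ni p}\beta_{p,e}\,\psi_{\pi(e)}.$$
For the loop at $p$, take $\beta_{p,e}=1$. For any other edge $e$, take $\beta_{p,e}=\Theta_e^{-\gamma}$ at the endpoint $p_e$, and $\beta_{p,e}=t_e\Theta_e^{-\gamma}$ at the other endpoint. The parameters $t_e\in[-1,1]$ are to be chosen.

Distinct $p,p'$ share only the edge $e=\{p,p'\}$. Therefore
$$\langle h_p,h_{p'}\rangle_{\mathcal H}=t_e\Theta_e^{-2\gamma}+R_e(t),$$
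where $R_e$ is continuous and collects the products from distinct edges. By (6), (10) and (7),
$$|R_e(t)|\le C\Theta_e^{-2\gamma-1}\le(C/T)\,\Theta_e^{-2\gamma}.$$
Also $\|h_p\|_{\mathcal H}\ge1-C/T$, by (7) and $\gamma\ge d+2$.

Fix $T>\max\{16,2C\}$. The map $t\mapsto(-\Theta_e^{2\gamma}R_e(t))_e$ sends a finite-dimensional cube continuously into itself, so it has a fixed point by Brouwer's theorem. At that point the $h_p$ are orthogonal and have norm at least $1/2$. Normalizing them gives (a), and it suffices to check (b) and (c) before normalization.

**Step 5 (Overlap).** Suppose that distinct edges $e,e'$ each have an endpoint in layer $\ell$, and that $\pi(e)$ meets $\pi(e')$. Then their colors agree, and $p_e$ meets $p_{e'}$. Assuming $\rho_e\le\rho_{e'}$, we obtain
$$\Theta(p_e,p_{e'})\le16\rho_{e'}/\rho_e\le16\,T^{-\ell-1}/\rho_e.$$
For loops the right side is 16. For other edges it is at most $16\Theta_e<\Theta_e^2$. Both cases contradict (9). So each point lies in at most one such ball $\pi(e)$. That edge has at most two endpoints, which proves (b).

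**Step 6 (Stability).** For $p\in e$, inequality (8) gives
$$\frac{\rho_p}{\rho_{\pi(e)}}=\frac{\rho_p}{\rho_e\lambda_{c(e)}}\lesssim\Theta_e^{6d+7}.$$
Thus $g_p=\rho_p^sAh_p$ is a combination of the functions $\rho_{\pi(e)}^sA\psi_{\pi(e)}$, $e\ni p$, with coefficients $O(\Theta_e^{-d-2})$. Treating shared and distinct edges separately, (6), (7) and (10) yield
$$|\langle g_p,g_{p'}\rangle|\lesssim\Theta(p,p')^{-d-1}.$$
By (7) and Schur's test, the Gram matrix of $(g_p)$ is bounded on $\ell^2$. Equivalently, $\sum_p\langle f,g_p\rangle^2\lesssim\|f\|_{L^2}^2$. Since $\rho_p^s=T^{-s}N_{\ell(p)}^{-a}$, this is (c). ∎

## References

B. Adcock, M. Griebel, and G. Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440, 2024.

B. Adcock, M. Griebel, and G. Maier. Near-optimal learning of Gaussian Sobolev operators. arXiv:2607.11921, 2026.

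B. Adcock, G. Maier, and R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.

S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *J. Comput. System Sci.*, 56:277–298, 1998.

M. Frazier and B. Jawerth. A discrete transform and decompositions of distribution spaces. *J. Funct. Anal.*, 93:34–170, 1990.

J. Hauck and Y. Zhang. Discretization-independent operator learning for partial differential equations. arXiv:2507.07292, 2025.

E. Hopf. The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Comm. Pure Appl. Math.*, 3:201–230, 1950.

S. Lanthaler, S. Mishra, and G. E. Karniadakis. Error estimates for DeepONets: A deep learning framework in infinite dimensions. *Trans. Math. Appl.*, 6:tnac001, 2022.

Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.

M. Sakarvadia, K. Hegazy, A. Totounferoush, K. Chard, Y. Yang, I. Foster, and M. W. Mahoney. The false promise of zero-shot super-resolution in machine-learned operators. In *International Conference on Learning Representations*, 2026.

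L. Shi, J.-Q. Yang, and D.-X. Zhou. Resolution-independent analysis of encoder–decoder operator learning via limiting kernels. arXiv:2609.13798, 2026.

E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

U. Subedi and A. Tewari. Is zero-shot super-resolution possible in operator learning? arXiv:2606.00296, 2026.

S. Yan and F. Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026.

F. Yao, H.-G. Müller, and J.-L. Wang. Functional linear regression analysis for longitudinal data. *Ann. Statist.*, 33:2873–2903, 2005.
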